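# Sensitivity Mismatch in Federated Bilevel Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated bilevel performative prediction, every client has two sensitivities, one for its upper-level (UL) data and one for its lower-level (LL) data. Existing stability conditions use only the two federation-wide averages. We ask whether it matters which clients are sensitive at which level, and show that this determines the cost of communication. For quadratically regularized losses with arbitrary nonlinear distribution maps, we find the exact optimal dimension-free rate per round for every assignment of sensitivities. A splitting method attains it, and no randomized protocol improves it, even with unlimited local deployments and superpolynomially long messages. At distance $\delta$ from the stability threshold, and with no dominant client, a digit of accuracy costs $\Theta\big(\delta^{-1/2}(1+\tau/\sqrt{\delta+\chi})\big)$ rounds. Here $\tau$ is the total variation distance between the UL and LL sensitivity profiles, and $\chi$ measures the direct coupling of the levels. Permuting the LL sensitivities among clients can therefore square the cost. For general smooth heterogeneous losses, we obtain the optimal worst-case local rate in closed form.

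## 1. Introduction

Bilevel optimization describes tasks such as hyperparameter tuning and meta-learning, where a UL model is trained on top of the solution of an LL problem. Under performativity, the deployed models also change the data (Perdomo et al., 2020). Lu (2023) combined the two through a crossed dependence: UL data respond to the LL model, and LL data respond to the UL model. Qian et al. (2026) extended this model to federated systems, defined the federated bilevel performatively stable (FBPS) point, and proposed the methods FBi-RRM and FBi-SGD.

In that model, client $i$ has a UL sensitivity $\varepsilon_{i,c}$ and an LL sensitivity $\varepsilon_{i,d}$. The guarantees for heterogeneous clients involve the weighted averages $\bar\varepsilon_c$ and $\bar\varepsilon_d$, just as single-level guarantees involve one average (Li et al., 2022; Jin et al., 2024).

With two levels, however, averaging discards something. One pass around the feedback loop uses an LL response and a UL response. If the same client supplies both, it can run the loop by redeploying locally. If different clients supply them, the loop passes through the server. This suggests a question: *with the averages fixed, does it matter which clients are sensitive at which level?*

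We answer it in terms of the sensitivity profiles and their mismatch,
$$\pi_{i,c}=\frac{p_i\varepsilon_{i,c}}{\bar\varepsilon_c},\qquad \pi_{i,d}=\frac{p_i\varepsilon_{i,d}}{\bar\varepsilon_d},\qquad \tau=\frac12\sum_i|\pi_{i,c}-\pi_{i,d}|,$$
where $p_i$ are the client weights. Table 1 compares the result with earlier guarantees.

**Table 1.** Federated performative methods. $r$ is the iteration index, and $\delta,\chi$ are defined in Section 2.3.

| Algorithm | Framework | Sensitivities used | Rate | Round lower bound |
|---|---|---|---|---|
| P-FedAvg (Jin et al., 2024) | single-level | $\bar\varepsilon$ | $O(1/r)$, stochastic | none |
| FBi-SGD, FBi-GD (Qian et al., 2026) | bilevel | $\bar\varepsilon_c,\bar\varepsilon_d$, small enough | $O(1/r)$ stochastic, linear deterministic | none |
| FBi-Split (this paper) | bilevel, quadratic | both profiles, up to the sharp threshold | $\Theta\big(\delta^{-1/2}(1+\tau/\sqrt{\delta+\chi})\big)$ rounds per digit | matching, all protocols |

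### 1.1 Main Contributions

- **Exact rate for every federation.** The optimal rate per round is $(\sqrt{\kappa_\star}-1)/(\sqrt{\kappa_\star}+1)$, where $\kappa_\star$ is the condition number of an explicit matrix after optimal client-wise scaling (Theorems 1 and 2). The lower bound needs no span or oracle assumption.
- **The mismatch law.** When no client dominates, we evaluate $\kappa_\star$ in closed form within a factor of three, and exactly in balanced cases (Theorem 3). Aligned profiles allow a square-root saving in communication. Mismatch removes the saving, and proximal coupling between the levels restores it.
- **General losses.** For smooth heterogeneous losses with loop gain $\rho$, the optimal worst-case local rate is $(1+\tau)\rho\big/\big(1+\sqrt{1-(1-\tau^2)\rho^2}\big)$ (Theorem 4).

## 2. Federated Bilevel Performative Prediction with Two Profiles

There are $M\ge2$ clients with weights $p_i>0$ summing to one. Client $i$ draws UL data from $\mathcal C_i(y)$ and LL data from $\mathcal D_i(x)$, where $x,y\in\mathbb R^n$ are the models it deploys.

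### 2.1 Problem Formulation

#### 2.1.1 Stable Points

A pair $(x_s,y_s)$ is an FBPS point if retraining on the data it induces returns the same pair:
$$y^*(x)=\arg\min_y\sum_ip_i\,\mathbb E_{\zeta\sim\mathcal D_i(x_s)}g_i(x,y;\zeta),$$
$$x_s=\arg\min_x\sum_ip_i\,\mathbb E_{\xi\sim\mathcal C_i(y_s)}f_i(x,y^*(x);\xi),\qquad y_s=y^*(x_s).$$
Both distributions are frozen here, as they are in the update directions of FBi-SGD. The displayed definition of Qian et al. lets $\mathcal C_i$ follow $y^*(x)$. The two definitions agree when $\beta=0$ in Assumption 2.

#### 2.1.2 Communication Protocols

The weights and sensitivity bounds are public, and the distribution maps are private. In each of $R$ rounds, all clients simultaneously send $B$-bit messages, which the server forwards to everyone. A message may be any measurable function of the sender's entire distribution maps, the earlier messages, and shared random bits. The server then outputs an estimate. In particular, local deployments are free.

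### 2.2 Theoretical Assumptions

**Assumption 1.** The maps $\mathcal C_i$ and $\mathcal D_i$ are Lipschitz in the Wasserstein-1 distance, with constants $\varepsilon_{i,c}>0$ and $\varepsilon_{i,d}>0$.

**Assumption 2.** The data have finite second moments, and for public $\alpha,\beta\ge0$,
$$f_i=\tfrac12\|x-\xi\|^2+\tfrac\alpha2\|x-y\|^2,\qquad g_i=\tfrac12\|y-\zeta\|^2+\tfrac\beta2\|y-x\|^2.$$

**Remark 1.** Assumption 2 is the quadratically regularized regression of Lu (2023) and Qian et al. (2026), with an orthonormal design and performative responses. Without performativity it is solved in one round, so all further communication is due to feedback. Section 4.2 removes this assumption.

### 2.3 Matrix Form

Let $\mu_i(y)$ and $\nu_i(x)$ be the means of $\mathcal C_i(y)$ and $\mathcal D_i(x)$. Freeze their weighted averages at $\mu$ and $\nu$. Then $y^*(x)=(\nu+\beta x)/(1+\beta)$, and retraining returns
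$$y=b\mu+(1-b)\nu,\quad x=(1-a)\mu+a\nu,\qquad a=\frac{\alpha}{\alpha+(1+\beta)^2},\quad b=\frac{\beta(1-a)}{1+\beta}.\tag{1}$$
Note that $a+b<1$. Put $\theta_c=\sqrt{(1-a)\bar\varepsilon_c}$ and $\theta_d=\sqrt{(1-b)\bar\varepsilon_d}$.

For an array with $2M$ rows, the subscript $i$ denotes the two rows of client $i$. Arrays carry the Frobenius norm, and operators acting on them carry the operator norm. Encode $(x,y)$ as $Z\in\mathbb R^{2M\times n}$ and define $U=(U_i)_i$ by
$$Z_i=\begin{pmatrix}\theta_c\sqrt{\pi_{i,c}}\;y^\top\\ \theta_d\sqrt{\pi_{i,d}}\;x^\top\end{pmatrix},\qquad U_i(Z_i)=\begin{pmatrix}\theta_c\sqrt{\pi_{i,c}}\;\mu_i(y)^\top/\varepsilon_{i,c}\\ \theta_d\sqrt{\pi_{i,d}}\;\nu_i(x)^\top/\varepsilon_{i,d}\end{pmatrix}.$$
Thus $\|Z\|^2=\theta_c^2\|y\|^2+\theta_d^2\|x\|^2$. The map $U$ applies a 1-Lipschitz function to each row. Conversely, every such map comes from an instance, for example one with point-mass distributions.

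Let $\Pi\in\mathbb R^{2M\times2}$ be the isometry with blocks $\Pi_i=\operatorname{diag}(\sqrt{\pi_{i,c}},\sqrt{\pi_{i,d}})$. By (1), stability is equivalent to
$$Z=A\,U(Z),\qquad A=\Pi A_0\Pi^\top,\qquad A_0=\begin{pmatrix}b\bar\varepsilon_c&\theta_c\theta_d\\ \theta_c\theta_d&a\bar\varepsilon_d\end{pmatrix}.\tag{2}$$
The matrix $A_0$ has nonnegative trace and negative determinant. Write its eigenvalues as $\rho$ and $-\sigma$, with $0<\sigma\le\rho$, and let $u_+,u_-$ be the corresponding unit eigenvectors of $A$. Define the margin and the direct coupling by
$$\delta=1-\rho,\qquad \chi=\rho-\sigma=b\bar\varepsilon_c+a\bar\varepsilon_d.$$

**Remark 2.** The condition $\rho<1$ reads $b\bar\varepsilon_c+a\bar\varepsilon_d+(1-a-b)\bar\varepsilon_c\bar\varepsilon_d<1$. It makes (2) a contraction, with a unique solution $Z_s$. If $\rho\ge1$, the map $U(Z)=Z/\rho+u_+\xi^\top$ with $\xi\ne0$ admits no solution. So the stability threshold depends only on the averages. We assume $\rho<1$ from now on.

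## 3. Optimal Communication Rate

Let $K=(I+A)(I-A)^{-1}$. Its eigenvalues are $k_+$, $1/k_-$ and $1$, where $k_+=\frac{1+\rho}{1-\rho}$ and $k_-=\frac{1+\sigma}{1-\sigma}$. Call a matrix *local* if it is symmetric and block diagonal, with one $2\times2$ block per client. Define
$$\kappa_\star=\min\{\kappa:\ D\preceq K\preceq\kappa D\ \text{for some local }D\succ0\},\qquad \lambda_\star=\frac{\sqrt{\kappa_\star}-1}{\sqrt{\kappa_\star}+1}.\tag{3}$$
The minimum exists by compactness. We have $1<\kappa_\star\le k_+^2$, because $K$ is not local and multiples of $I$ are.

### 3.1 Federated Bilevel Splitting (FBi-Split)

Rescale an optimal $D$ so that $\widehat K=D^{-1/2}KD^{-1/2}$ has extreme eigenvalues $\kappa_\star^{\pm1/2}$. Set
$$D_\pm=\tfrac12\big(D^{-1/2}\pm D^{1/2}\big),\qquad \Theta=(\widehat K-I)(\widehat K+I)^{-1}.$$
The method is Peaceman–Rachford splitting of (2) in the metric $D$.

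**Initialization.** In round 1, client $i$ uploads $Q_i^1=D_{+,i}U_i(0)$.

**Server-side update.** After round $r$, the server computes $P^r=\Theta Q^r$ and the estimate $\widehat Z^r=D_+P^r-D_-Q^r$.

**Local update.** Client $i$ solves $Z_i=D_{+,i}^{-1}\big(P_i^r-D_{-,i}U_i(Z_i)\big)$ by repeated local deployment. This converges because $\|D_+^{-1}D_-\|<1$. It uploads $Q_i^{r+1}=D_{-,i}Z_i+D_{+,i}U_i(Z_i)$.

### 3.2 Convergence and Optimality of FBi-Split

**Theorem 1.** *Under Assumptions 1–2, $\widehat Z^R$ encodes a pair of models, and*
$$\|\widehat Z^R-Z_s\|\le k_+^2\,\lambda_\star^{R-1}\,\|Z_s\|.$$

The next result shows that this rate cannot be improved for any assignment of sensitivities.

**Theorem 2.** *Fix the weights, the sensitivities and $\alpha,\beta$. There is $C_0=C_0(M,\rho,\lambda_\star)$ such that the following holds whenever $n\ge C_0R^3\ln(2RB)$. For every randomized protocol with $R$ rounds and $B$-bit messages, some instance satisfying Assumptions 1–2 has $\|Z_s\|\le1$, $\|U(0)\|\le3/\lambda_\star$, and*
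$$\Pr\big[\|\widehat Z-Z_s\|\ge\tfrac14\lambda_\star^R\big]\ge0.9.$$

**Remark 3.** On these bounded instances, FBi-Split keeps its rate with $B=O(n(R+\log n))$ (Appendix C). The minimax error in high dimension is therefore $\Theta(\lambda_\star^R)$, with constants independent of $R$ and $n$. Messages of $\exp(o(n/R^3))$ bits do not help.

**Remark 4.** Theorem 2 does not conflict with the contraction rate of FBi-RRM. That method averages the solutions of the clients' own bilevel problems, and its fixed point need not be the FBPS point. Take $n=1$, $\alpha=\beta=0$ and two equally weighted clients with $(\mu_1,\nu_1)=(y,0)$ and $(\mu_2,\nu_2)=(0,x+3)$. Both local problems always return $x=0$, whereas $x_s=1$. All the feedback here runs between the clients.

## 4. Communication under Sensitivity Mismatch

### 4.1 The Mismatch Law

Put $\tilde\tau=2\theta_c\theta_d\,\tau/(\rho+\sigma)$. Let $\bar\kappa$ be the larger root of
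$$(\kappa-k_+)(\kappa-k_-)=\tilde\tau^2(k_+-1)(k_--1)\,\kappa.\tag{4}$$
We say that *no client dominates* if all $\pi_{i,c}$ and $\pi_{i,d}$ are at most $1/2$.

**Theorem 3.** *We always have $\tilde\tau^2k_+k_-\le\kappa_\star\le\bar\kappa$. Moreover:*

1. *If no client dominates, then $\kappa_\star\ge\max\{k_+,\bar\kappa/3\}$. In particular, $\tau=0$ gives $\kappa_\star=k_+$.*
2. *If $a\bar\varepsilon_d=b\bar\varepsilon_c$, and some set $\mathcal J$ of clients has $\sum_{i\in\mathcal J}\pi_{i,c}=\sum_{i\notin\mathcal J}\pi_{i,d}=(1+\tau)/2$, then $\tilde\tau=\tau$ and $\kappa_\star=\bar\kappa$.*

**Corollary 1 (Rounds per digit).** *If no client dominates and $\rho\ge1/2$, then, with absolute constants,*
$$\frac1{\ln(1/\lambda_\star)}=\Theta\left(\frac1{\sqrt\delta}\Big(1+\frac{\tau}{\sqrt{\delta+\chi}}\Big)\right).$$

**Remark 5.** Mismatch is harmless while $\tau\lesssim\sqrt{\delta+\chi}$. If $\tau$ is a constant and $\chi\lesssim\delta$, the cost is $\Theta(1/\delta)$. Unlimited local deployments then save only a constant factor over plain retraining, $Z\leftarrow AU(Z)$. The effect requires two levels. In the single-level analogue, $A=\rho\sqrt\pi\sqrt\pi^\top$ is positive semidefinite, so $\kappa_\star\le k_+$ for every profile.

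**Remark 6.** Dividing the clients into two parties does not give the exact rate. Let $\alpha=\beta=\tau=0$. Three equal shares give $\kappa_\star=k_+$. After two of the clients are merged, a local rotation turns $K$ into $K_1\oplus K_1^{-1}$, where $K_1$ is $2\times2$ with condition number $k_+$. Its diagonal entries are unequal, so diagonal scaling gives $\kappa_\star<k_+$.

### 4.2 General Smooth Losses

We now allow private, nonquadratic losses. Let $\omega=(x,y,v)$, where $v$ is the auxiliary inverse-Hessian-vector variable of FBi-SGD. Separate the update directions of that method by data source:
$$\phi_i(\omega;\xi)=(\nabla_xf_i,\ 0,\ -\nabla_yf_i),\qquad \psi_i(\omega;\zeta)=(-\nabla^2_{xy}g_i\,v,\ \nabla_yg_i,\ \nabla^2_{yy}g_i\,v).$$
Write $\Phi_i(\omega;y')=\mathbb E_{\mathcal C_i(y')}\phi_i$ and $\Psi_i(\omega;x')=\mathbb E_{\mathcal D_i(x')}\psi_i$. An FBPS point gives a zero $\omega_s$ of $F(\omega)=\sum_ip_i[\Phi_i(\omega;y)+\Psi_i(\omega;x)]$.

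**Assumption 3.** Near $\omega_s$, the following hold.

- The Jacobians of $\Phi_i,\Psi_i$ in their first argument are jointly continuous, and their weighted sum $J$ at $\omega_s$ is invertible.
- For every $i$ and $z\in\{x,y,v\}$, the $z$-components of $J^{-1}\phi_i(\omega;\cdot)$ and $J^{-1}\psi_i(\omega;\cdot)$ are Lipschitz with constants $\Gamma_{zc}$ and $\Gamma_{zd}$, where $\Gamma_{xc},\Gamma_{yd}>0$.

In this setting $\rho$ denotes the spectral radius of the gain matrix
$$\begin{pmatrix}\Gamma_{yc}\bar\varepsilon_c&\Gamma_{yd}\bar\varepsilon_d\\ \Gamma_{xc}\bar\varepsilon_c&\Gamma_{xd}\bar\varepsilon_d\end{pmatrix}.$$
Under Assumption 2, these $\Gamma$'s are the coefficients in (1), so $\rho$ is unchanged.

**Theorem 4.** *Under Assumptions 1 and 3 with $\rho<1$, let*
$$\lambda(\rho,\tau)=\frac{(1+\tau)\rho}{1+\sqrt{1-(1-\tau^2)\rho^2}}.$$
*For every $\lambda\in(\lambda(\rho,\tau),1)$, the method of Appendix F, started close enough to $\omega_s$, has error $O(\lambda^R)$. It exchanges Jacobians once, and then $O(1)$ vectors per client and round. Conversely, for all $\rho\in(0,1)$ and $\tau\in[0,1)$, there is a quadratic federation for which Theorem 2 holds with $\lambda_\star=\lambda(\rho,\tau)$.*

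The hard instances can be rescaled into any neighborhood of the starting point. Hence $\lambda(\rho,\tau)$ is the optimal dimension-free local rate in terms of $\rho$ and $\tau$.

## 5. Numerical Illustration

Take four equally weighted clients, $a=b$, and UL sensitivities $0.999\,(1+t,1+t,1-t,1-t)$. Let the LL sensitivities be the same four numbers, either in the same order ($\tau=0$) or reversed ($\tau=t$). Then $\rho=0.999$ throughout, and Theorem 3 gives $\kappa_\star=\bar\kappa$.

**Table 2.** Optimal number of rounds per factor $e$ in the error, computed from (4). Plain retraining needs $999.5$ in the worst case.

| Coupling | Same order | Reversed, $t=0.1$ | Reversed, $t=0.5$ |
|---|---|---|---|
| $\chi=0$ | 22.4 | 104.7 | 500.5 |
| $\chi=0.099$ | 22.4 | 24.3 | 52.5 |

Within each row, the losses, weights and averaged sensitivities are identical.

## 6. Conclusion

The averaged sensitivities determine the stability threshold, and the two profiles determine how much communication is needed to reach the stable point. We found the exact optimal rate for every quadratically regularized federation and showed that total variation mismatch governs it. The same quantity gives the optimal worst-case local rate for general smooth losses.

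## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6.
- Arjevani, Y., Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Davis, D., Yin, W. (2017). A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.* 25.
- Forsythe, G. E., Straus, E. G. (1955). On best conditioned matrices. *Proc. AMS* 6.
- Ganor, A., Karthik C. S., Pálvölgyi, D. (2019). On communication complexity of fixed point computation. arXiv:1909.10958.
- Giselsson, P., Boyd, S. (2017). Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Autom. Control* 62.
- Halmos, P. R. (1969). Two subspaces. *Trans. AMS* 144.
- Jin, K., et al. (2024). Performative federated learning: a solution to model-dependent and heterogeneous distribution shifts. *AAAI*.
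- Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22.
- Li, Q., Yau, C.-Y., Wai, H.-T. (2022). Multi-agent performative prediction with greedy deployment and consensus seeking agents. *NeurIPS*.
- Lions, P.-L., Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16.
- Lu, S. (2023). Bilevel optimization with coupled decision-dependent distributions. *ICML*.
- Luo, R., Rodomanov, A., Stich, S. U. (2026). Efficient gradient methods for distributed saddle problems. arXiv:2605.18604.
- Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- Nisan, N., Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.* 22.
- Pathak, R., Wainwright, M. J. (2020). FedSplit: an algorithmic framework for fast federated optimization. *NeurIPS*.
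- Perdomo, J., Zrnic, T., Mendler-Dünner, C., Hardt, M. (2020). Performative prediction. *ICML*.
- Qian, L., Liu, C., Cao, X., Zhao, J., Lam, K.-Y. (2026). Federated bilevel performative prediction. arXiv:2606.19734.
- Roughgarden, T., Weinstein, O. (2016). On the communication complexity of approximate fixed points. *FOCS*.
- Shapiro, A. (1982). Optimally scaled matrices, necessary and sufficient conditions. *Numer. Math.* 39.
- Zhang, S., Choudhury, S., Stich, S. U., Loizou, N. (2023). Communication-efficient gradient descent-ascent methods for distributed variational inequalities: unified analysis and local updates. arXiv:2306.05100.

## Appendix A. Related Works

### A.1 Splitting Methods

FBi-Split applies the Peaceman–Rachford scheme (Lions and Mercier, 1979) after the change of variables of Minty (1962). Giselsson and Boyd (2017) proposed choosing its metric by minimizing a condition number, and proved their rate tight for that algorithm. Theorem 1 adapts their approach.

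Square-root savings in communication are known for federated convex minimization (Pathak and Wainwright, 2020) and for strongly monotone, cocoercive client operators (Zhang et al., 2023). Our upper bound at $\tau=0$ is an instance of the same effect. The method of Appendix F combines implicit and explicit steps, as three-operator splitting does (Davis and Yin, 2017). Lemma 2 is a block form of the classical optimality conditions for matrix scaling (Forsythe and Straus, 1955; Shapiro, 1982).

### A.2 Communication Lower Bounds

Arjevani and Shamir (2015) proved multi-round lower bounds for convex minimization using a chain split between two machines. Luo et al. (2026) proved lower bounds for saddle problems whose variables belong to different agents. Both multi-round results restrict the algorithm by a span condition. Roughgarden and Weinstein (2016) and Ganor et al. (2019) studied the bit complexity of fixed points of two-party compositions without contractivity. The latter also use Lipschitz extension.

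Our lower bound draws on the chain idea and on pointer chasing (Nisan and Wigderson, 1993). Its main new step turns the optimality certificate of (3) into a hard instance for all $M$ clients at once.

## Appendix B. Preliminaries

Both lemmas hold for any symmetric $A$ with $\|A\|<1$ and $\kappa_\star>1$. We write $k=\sqrt{\kappa_\star}$.

**Lemma 1.** *For arrays $Z,W$, let $P=D_+Z+D_-W$ and $Q=D_-Z+D_+W$. Then*
$$Z=D_+P-D_-Q,\qquad W=D_+Q-D_-P,\qquad \|P\|^2-\|Q\|^2=\|Z\|^2-\|W\|^2.\tag{5}$$
*Moreover, $\|\Theta\|=\lambda_\star$, and $Z=AW$ if and only if $P=\Theta Q$.*

*Proof.* The matrices $D_\pm$ commute and $D_+^2-D_-^2=I$, which gives (5). The extreme eigenvalues of $\Theta$ are $\pm(k-1)/(k+1)$.

The equation $Z=AW$ is equivalent to $Z+W=K(W-Z)$. Since $P+Q=D^{-1/2}(Z+W)$ and $Q-P=D^{1/2}(W-Z)$, this reads $P+Q=\widehat K(Q-P)$, that is, $P=\Theta Q$. ∎

**Lemma 2.** *There are nonzero $O^\pm\in\mathbb R^{2M\times2M}$ with $\widehat KO^\pm=k^{\pm1}O^\pm$ and $O_i^+(O_i^+)^\top=O_i^-(O_i^-)^\top$ for every $i$.*

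*Proof.* Consider the trace-one positive semidefinite matrices supported on the $k^{\pm1}$-eigenspace of $\widehat K$. Let $\mathcal K^\pm$ be the set of their block-diagonal parts. Both sets are compact and convex.

Suppose they are disjoint. Separate them strictly and subtract a multiple of $I$ from the separator. This gives a local $E$ that is positive definite on the top eigenspace and negative definite on the bottom one.

A positive semidefinite matrix becomes definite when we add a small multiple of a symmetric matrix that is positive definite on its kernel. So for small $t>0$,
$$k^{-1}(I+tE)\prec\widehat K\prec k(I+tE).$$
The local matrix $D^{1/2}(I+tE)D^{1/2}$ then contradicts the optimality of $\kappa_\star$.

Hence $\mathcal K^+$ and $\mathcal K^-$ meet. Let $O^\pm$ be the square roots of two matrices giving a common point. ∎

## Appendix C. Convergence of FBi-Split (Proof of Theorem 1)

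Let $\Delta$ denote the deviation from the values associated with $(Z_s,U(Z_s))$. Since $U$ is nonexpansive, Lemma 1 gives
$$\|\Delta Q^{r+1}\|\le\|\Delta P^r\|\le\lambda_\star\|\Delta Q^r\|.$$
We have $K/k\preceq D\preceq kK$ and $k\le k_+$, so the spectrum of $D$ lies in $[k_+^{-2},k_+^2]$. Therefore $\|D_+\|+\|D_-\|\le k_+$.

Now $\Delta Q^1=-D_-Z_s+D_+(U(0)-U(Z_s))$ has norm at most $k_+\|Z_s\|$. Also $\|\widehat Z^R-Z_s\|\le k_+\|\Delta Q^R\|$ by (5). This proves the bound. By Lemma 1, $\widehat Z^R$ lies in the range of $A$, so it encodes a pair of models. ∎

For Remark 3, note that the uploads are bounded independently of $n$ and $R$ on the instances of Theorem 2. An error of norm $(1-\lambda_\star)\lambda_\star^R$ in each round adds at most $\lambda_\star^R$ to $\|\Delta Q^R\|$. So $O(R+\log n)$ bits per coordinate suffice.

## Appendix D. Lower Bound for Arbitrary Protocols (Proof of Theorem 2)

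**Proof roadmap.** We plant a stable point that is a geometric sum of independent Gaussian layers. By Lemma 2, each client can be given links between consecutive layers that look mutually independent to it. Appendix D.1 hides these links among decoys, and Appendix D.2 turns the resulting tables into admissible distribution maps. Appendix D.3 shows that a round exposes only one further layer at each end of the chain. Appendix D.4 bounds the error caused by the remaining layers.

### D.1 Construction

Set
$$\eta=\frac{\lambda_\star(1-\rho^2)}{4R},\qquad L=2R+\Big\lceil\frac1{1-\rho}\Big\rceil,\qquad N=10^6(MR)^3B.$$
In this appendix, $D_\pm$, $\Theta$ and $O^\pm$ are those of the matrix $(1-\eta)A$, and $\kappa,\lambda$ are its values in (3).

Replacing $A$ by $(1-\eta)A$ keeps the eigenvectors of $K$ and moves each log-eigenvalue by at most $2\eta/(1-\rho^2)$. Hence $|\ln\kappa-\ln\kappa_\star|\le4\eta/(1-\rho^2)$. Since $\lambda=\tanh(\frac14\ln\kappa)$ and $\kappa\le k_+^2$,
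$$\lambda_\star\Big(1-\frac1{4R}\Big)\le\lambda\le\rho,\qquad \lambda^R\ge\tfrac34\lambda_\star^R.\tag{6}$$
Put $O=[O^+,\,O^-]$ and $O'=[O^+,\,-O^-]$. Lemma 2 gives
$$\Theta O=\lambda O',\qquad O_iO_i'^\top=0,\qquad O_iO_i^\top=O_i'O_i'^\top.\tag{7}$$

Let $G=(G_1,\dots,G_L)$ be independent $4M\times n$ matrices with independent $\mathcal N(0,1/n)$ entries, and let $G_0=G_{L+1}=0$. The *links* of client $i$ are
$$E_{i,t}=(O_i'G_{t-1},\ O_iG_t),\qquad 1\le t\le L+1.$$
By (7), $O_iG_t$ and $O_i'G_t$ are independent. So the links of any one client are mutually independent.

For $2\le t\le L$, form a table $T_{i,t}$ with $N$ entries. Place $E_{i,t}$ at a uniformly random position, and fill the other positions with fresh samples from its law. All these choices are independent. The input $X_i$ of client $i$ consists of its tables, $E_{i,1}$ and $E_{i,L+1}$. The inputs are independent given $G$.

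Each selection $j=(j_2,\dots,j_L)$ of positions defines
$$(P_i,Q_i)(j)=\lambda E_{i,1}+\sum_{t=2}^L\lambda^tT_{i,t}[j_t]+\lambda^{L+1}E_{i,L+1},$$
and hence $(Z_i,W_i)(j)$ through (5). We prescribe
$$U_i(Z_i(j))=(1-\eta)W_i(j)\qquad\text{for every }j.\tag{8}$$

### D.2 Admissibility and the Stable Point

Fix a client and two distinct selections. By (7), the differences $\Delta P_i$ and $\Delta Q_i$ are independent centered Gaussian arrays. Both have i.i.d. columns with the same covariance $\Sigma$. By (5), $\Delta Z_i$ and $\Delta W_i$ then both have column covariance
$$D_{+,i}\Sigma D_{+,i}+D_{-,i}\Sigma D_{-,i}.$$
So corresponding rows $\Delta z$ and $\Delta w$ are isotropic Gaussian vectors of equal variance.

We use the bound $\Pr[|\chi_n^2/n-1|>\eta]\le2e^{-n\eta^2/8}$. Since $(1+\eta)/(1-\eta)\le(1-\eta)^{-2}$, it gives $(1-\eta)\|\Delta w\|\le\|\Delta z\|$ except with probability $4e^{-n\eta^2/8}$. By a union bound, (8) is 1-Lipschitz in every row of every client except with probability
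$$8MN^{2L}e^{-n\eta^2/8}\le\tfrac1{30},$$
provided $C_0$ is large enough.

By Kirszbraun's theorem (1934), a 1-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a 1-Lipschitz extension to all of $\mathbb R^n$. Extend each row by a fixed measurable rule, such as taking least-norm admissible values along a countable dense set. A client whose prescription fails uses $U_i=0$. This always defines an admissible instance, and $U_i$ depends only on $X_i$.

Let $G_\Sigma=\sum_{t=1}^L\lambda^tG_t$. When every client selects its links, we get $P=\lambda O'G_\Sigma$ and $Q=OG_\Sigma$, so $P=\Theta Q$. The corresponding arrays are
$$Z^\circ=(\lambda D_+O'-D_-O)G_\Sigma,\qquad W^\circ=(D_+O-\lambda D_-O')G_\Sigma,$$
and Lemma 1 gives $Z^\circ=(1-\eta)AW^\circ$. Thus $Z_s=Z^\circ$ whenever all prescriptions succeed.

By (7), the two coefficient arrays have squared norms $\lambda^2\|D_+O\|^2+\|D_-O\|^2>0$ and $\|D_+O\|^2+\lambda^2\|D_-O\|^2$. We can therefore scale $O$ so that
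$$\mathbb E\|Z^\circ\|^2=\tfrac12,\qquad \mathbb E\|W^\circ\|^2\le\tfrac1{2\lambda^2}.\tag{9}$$

### D.3 Information Revealed in Each Round

For $r\le R$, define
$$G^r=(G_t:\ t\le r\text{ or }t>L-r),\qquad E_i^r=(E_{i,t}:\ t\le r\text{ or }t>L+1-r).$$
Let $F_i^r$ collect the other links of client $i$. For $1\le r\le R$:

- **(a)** $E_i^r$ is a function of $G^r$.
- **(b)** $F_i^r$ is independent of $(G^{r-1},E_i^r)$.

For (b), the two sides share only the layers $G_r$ and $G_{L+1-r}$. In each of these, one side uses $O_i$ and the other uses $O_i'$, so (7) applies.

**Lemma 3.** *Let $\mathcal E$ be an event determined by $X_i$. Put $q=\Pr[\mathcal E\mid E_i^r,F_i^r]$ and $\bar q=\Pr[\mathcal E\mid E_i^r]$. Whenever $\bar q>0$,*
$$\mathbb E\big[\,|q-\bar q|\ \big|\ E_i^r\big]\le\bar q\sqrt{2\ln(1/\bar q)/N}.$$

*Proof.* Condition on $E_i^r$, and let $\mathsf P$ be the law of $F_i^r$. The positions of these links are uniform and independent of $X_i$. For $0\le \ell<N$, let $F^{(\ell)}$ consist of the entries found after shifting all these positions cyclically by $\ell$. The $F^{(\ell)}$ are i.i.d. with law $\mathsf P$.

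Given $\mathcal E$, they have a common marginal $\mathsf P'$, with density $q/\bar q$ relative to $\mathsf P$. Their joint density relative to $\mathsf P^{\otimes N}$ is at most $1/\bar q$. Relative entropy with respect to a product measure is superadditive, so $N\,\mathrm{KL}(\mathsf P'\|\mathsf P)\le\ln(1/\bar q)$. Pinsker's inequality finishes the proof. ∎

**Lemma 4.** *Let $H$ be the transcript of a deterministic protocol. It can be coupled with a transcript $\widetilde H$ whose conditional law given $G$ depends only on $G^R$, so that $\Pr[H\ne\widetilde H]\le1/30$.*

*Proof.* Fix a round $r$ and a transcript $h$ of the earlier rounds. Consider the event that $X_i$, when presented with the successive prefixes of $h$, produces the messages of client $i$ in $h$ and then the message $m$. Let $q_i(h,m)$ be its probability given $G$, which depends only on the links of client $i$. Let $\bar q_i(h,m)$ be its probability given $E_i^r$. Write $q_i(h)$ and $\bar q_i(h)$ for the sums over $m$.

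Given $G$, the inputs are independent. So $h$ has probability $\prod_iq_i(h)$, and the next messages are independent with laws $q_i(h,\cdot)/q_i(h)$.

Generate $\widetilde H$ by using the laws $\bar q_i(h,\cdot)/\bar q_i(h)$ instead, with a fixed message if the denominator vanishes. By (a), the conditional law of its first $r$ rounds depends only on $G^r$.

Given $G$, couple the two processes maximally, message by message, while they agree. Let $w(h)$ be the conditional probability that both equal $h$ before round $r$. The probability that they agree until then and client $i$ disagrees in round $r$ is
$$\mathbb E\sum_hw(h)\sum_m\left(\frac{q_i(h,m)}{q_i(h)}-\frac{\bar q_i(h,m)}{\bar q_i(h)}\right)_+.\tag{10}$$
Call $(h,m)$ *light* if $\bar q_i(h,m)<\vartheta:=2^{-MRB}/N$, and *heavy* otherwise.

*Light pairs.* We have $w(h)\le q_i(h)$, and lightness is determined by $E_i^r$. So light pairs contribute at most
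$$\sum_{h,m}\mathbb E\big[q_i(h,m)\mathbf 1_{\rm light}\big]=\sum_{h,m}\mathbb E\big[\bar q_i(h,m)\mathbf 1_{\rm light}\big]\le2^{MRB}\vartheta=\frac1N.$$

*Heavy pairs.* If $h$ has a heavy pair, then $\bar q_i(h)\ge\vartheta$. The heavy terms of the inner sum in (10) total at most
$$\frac{|q_i(h)-\bar q_i(h)|+\sum_{m\text{ heavy}}|q_i(h,m)-\bar q_i(h,m)|}{\bar q_i(h)}.$$
By (b) and Lemma 3, the expectation of this quantity given $(G^{r-1},E_i^r)$ is at most $2\sqrt{2\ln(1/\vartheta)/N}$. Bound $w(h)$ by the conditional probability that $\widetilde H$ begins with $h$. These probabilities depend only on $G^{r-1}$ and sum to one. So heavy pairs contribute at most $2\sqrt{2\ln(1/\vartheta)/N}$.

Summing over clients and rounds, and using $\ln N\le17MRB$, we obtain
$$\Pr[H\ne\widetilde H]\le4MR\sqrt{(MRB+\ln N)/N}\le\tfrac1{30}.\qquad∎$$

### D.4 Estimation Error

Let $Z^{\rm hid}$ be the part of $Z^\circ$ contributed by the layers $R<t\le L-R$. Since $\lambda^{2(L-2R)}\le e^{-2}$, (6) and (9) give
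$$\mathbb E\|Z^{\rm hid}\|^2\ge\tfrac12\lambda^{2R}(1-e^{-2})\ge\tfrac18\lambda_\star^{2R}.$$
A centered Gaussian array $Y$ with $n$ i.i.d. columns satisfies $\operatorname{Var}\|Y\|^2\le\frac2n(\mathbb E\|Y\|^2)^2$. By Chebyshev's inequality,
$$\Pr\big[\|Z^{\rm hid}\|\le\tfrac14\lambda_\star^R\big]\le\tfrac8n,\qquad \Pr[\|Z^\circ\|>1]\le\tfrac2n,\qquad \Pr[\|W^\circ\|>1/\lambda]\le\tfrac2n.$$

The array $Z^{\rm hid}$ is independent of $(G^R,\widetilde H)$. Among balls of a given radius, a centered Gaussian puts the most mass on the centered one (Anderson, 1955). Hence the output computed from $\widetilde H$ is within $\frac14\lambda_\star^R$ of $Z^\circ$ with probability at most $8/n$.

Take $C_0$ large enough that $12/n\le1/30$. Together with Appendix D.2 and Lemma 4, this shows that with probability at least $0.9$ all of the following hold:

- $Z_s=Z^\circ$ and $\|Z_s\|\le1$;
- $\|U(0)\|\le\|W^\circ\|+\|Z^\circ\|\le3/\lambda_\star$;
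- $\|\widehat Z-Z_s\|\ge\frac14\lambda_\star^R$.

This is true for every value of the protocol's random bits. Averaging yields one instance with the stated properties. ∎

## Appendix E. The Mismatch Law (Proof of Theorem 3 and Corollary 1)

**Proof roadmap.** We write $\kappa_\star$ as a maximum over client-wise rotations. The mismatch limits how far such rotations can move $u_-$ toward $u_+$. A two-dimensional calculation then gives (4).

For orthogonal matrices $S_1,\dots,S_M$ of any common size $m$, let $\mathcal S$ be the isometry of $\mathbb R^{2M\times m}$ given by $X_i\mapsto X_iS_i$.

**Lemma 5.** $\kappa_\star=\max_{\mathcal S}\|K^{1/2}\mathcal SK^{-1/2}\|^2$.

*Proof.* Local matrices commute with $\mathcal S$. Since $D/k\preceq K\preceq kD$,
$$\langle\mathcal SX,K\mathcal SX\rangle\le k\langle X,DX\rangle\le k^2\langle X,KX\rangle.$$
The equal Gram matrices in Lemma 2 give orthogonal $S_i$ with $O_i^+=O_i^-S_i$. For this choice, $X=D^{-1/2}O^-$ attains equality. ∎

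Write the eigenvectors of $A_0$ as $(\cos\varphi,\sin\varphi)$ and $(\sin\varphi,-\cos\varphi)$. Its off-diagonal entry gives $\sin2\varphi=2\theta_c\theta_d/(\rho+\sigma)$, so $\tilde\tau=\tau\sin2\varphi<1$. Moreover,
$$\langle u_{+,i},u_{-,i}\rangle=\tfrac12\sin2\varphi\,(\pi_{i,c}-\pi_{i,d}),\qquad \sum_i|\langle u_{+,i},u_{-,i}\rangle|=\tilde\tau.\tag{11}$$
Let $\Lambda_\pm=u_\pm u_\pm^\top$ and $h_\pm=k_\pm-1$.

**Upper bound.** The operator $\Lambda_+\mathcal S\Lambda_-$ sends $u_-\xi^\top$ to $u_+\xi^\top\sum_i\langle u_{+,i},u_{-,i}\rangle S_i$. By (11), its norm is at most $\tilde\tau$. Put $\Lambda'=\mathcal S^*\Lambda_+\mathcal S$. Since $K\preceq I+h_+\Lambda_+$ and $K^{-1}\preceq I+h_-\Lambda_-$,
$$\|K^{1/2}\mathcal SK^{-1/2}\|^2=\lambda_{\max}(\mathcal S^*K\mathcal SK^{-1})\le\lambda_{\max}\big((I+h_+\Lambda')(I+h_-\Lambda_-)\big).$$
Two orthogonal projections split the space into common invariant lines and planes, and both have rank one on each plane (Halmos, 1969). On a line the last product equals $1$, $k_+$ or $k_-$, because $\tilde\tau<1$. On a plane where the two ranges meet at cosine $t\le\tilde\tau$, its characteristic polynomial is
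$$\kappa^2-(k_++k_-+t^2h_+h_-)\kappa+k_+k_-.$$
The larger root increases with $t$, from $k_+$ at $t=0$ to $\bar\kappa$ at $t=\tilde\tau$. Hence
$$\kappa_\star\le\bar\kappa\le2k_++\tilde\tau^2k_+k_-.\tag{12}$$

**Lower bounds.** Taking adjoints in Lemma 5 gives $\kappa_\star\ge k_+\|K^{-1/2}\mathcal S^*X\|^2$ for every unit $X$ in the range of $\Lambda_+$.

First take $m=1$, with $S_i=1$ if $\pi_{i,c}\ge\pi_{i,d}$ and $S_i=-1$ otherwise. Then $\|\Lambda_-\mathcal S^*X\|=\tilde\tau$, so $\kappa_\star\ge\tilde\tau^2k_+k_-$.

If no client dominates, the numbers $\|u_{+,i}\|^2$ sum to one and are at most $1/2$. They are therefore the side lengths of a closed planar polygon. This gives plane rotations with $\sum_i\|u_{+,i}\|^2S_i=0$, and hence $\Lambda_+\mathcal S^*X=0$. Since $K^{-1}\succeq I$ on the kernel of $\Lambda_+$, we get $\kappa_\star\ge k_+$. Now (12) gives $\bar\kappa\le3\kappa_\star$, which proves part 1.

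**Equality.** In part 2 we have $\varphi=\pi/4$. Take $S_i=1$ on $\mathcal J$ and $S_i=-1$ elsewhere. Then $\mathcal Su_+\perp u_+$, $\mathcal Su_-\perp u_-$ and $\langle\mathcal Su_+,u_-\rangle=\tau$. The plane spanned by $\mathcal Su_+$ and $u_-$ is thus orthogonal to both $u_+$ and $\mathcal Su_-$. On this plane, $\mathcal S^*K\mathcal S=I+h_+\Lambda'$ and $K^{-1}=I+h_-\Lambda_-$, so the eigenvalue $\bar\kappa$ is attained. ∎

**Proof of Corollary 1.** The determinant of $A_0$ gives $\theta_c^2\theta_d^2\ge\rho\sigma$, so $\sin^22\varphi\ge\sigma/\rho\ge\sigma$. Since $(1-\sigma)k_-\le2$,
$$\tilde\tau^2k_-\le\tau^2k_-\le2+\tilde\tau^2k_-.$$
Theorem 3 and (12) now give $\kappa_\star=\Theta\big(k_+(1+\tau^2k_-)\big)$, where $k_+=\Theta(1/\delta)$ and $k_-=\Theta(1/(\delta+\chi))$. Finally, $\kappa_\star\ge3$ and
$$\tfrac12(\sqrt{\kappa_\star}-1)\le\frac1{\ln(1/\lambda_\star)}\le\tfrac12\sqrt{\kappa_\star}.\qquad∎$$

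## Appendix F. General Smooth Losses (Proof of Theorem 4)

**Proof roadmap.** Preconditioning by the frozen Jacobian leaves only the performative feedback, up to a small error. Each client solves the aligned part of its feedback locally. The remaining part has mass $\tau$ and is evaluated once per round.

Put
$$\rho'=\frac{2\lambda}{(1+\tau)+(1-\tau)\lambda^2}.\tag{13}$$
This expression increases with $\lambda\in(0,1)$ and equals $\rho$ at $\lambda(\rho,\tau)$. Thus $\rho<\rho'<1$.

**Preconditioning.** Use the Euclidean norm
$$\|\omega\|^2=\Gamma_{xc}\bar\varepsilon_c\|y\|^2+\Gamma_{yd}\bar\varepsilon_d\|x\|^2+\iota^2\|v\|^2,\qquad\iota>0.$$
With these weights the gain matrix becomes symmetric, so its norm is $\rho$. Let $\mathcal B$ be a ball of radius $r_0$ around the starting point that contains $\omega_s$.

The clients send the Jacobians $\widehat J_i^c,\widehat J_i^d$ of $\Phi_i,\Psi_i$ at the starting point. Put $\widehat J=\sum_ip_i(\widehat J_i^c+\widehat J_i^d)$ and
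$$V_i^c(\omega)=-\frac{\bar\varepsilon_c}{\varepsilon_{i,c}}\widehat J^{-1}\big[\Phi_i(\omega;y)-\widehat J_i^c\omega\big],\qquad V_i^d(\omega)=-\frac{\bar\varepsilon_d}{\varepsilon_{i,d}}\widehat J^{-1}\big[\Psi_i(\omega;x)-\widehat J_i^d\omega\big].$$
Then $\sum_i(\pi_{i,c}V_i^c+\pi_{i,d}V_i^d)(\omega)=\omega-\widehat J^{-1}F(\omega)$, and this map fixes $\omega_s$.

To compare $V_i^c$ at two points of $\mathcal B$, change the two arguments of $\Phi_i$ in turn. By continuity of the Jacobians, the first change cancels $\widehat J_i^c\Delta\omega$ up to $o(1)\|\Delta\omega\|$, where $o(1)$ vanishes as $r_0\to0$. For the second change, apply Assumptions 1 and 3 along an optimal coupling, and use $\widehat J\to J$. For $z\in\{x,y,v\}$, the $z$-component of $\Delta V_i^c$ therefore has norm at most
$$\Gamma_{zc}\bar\varepsilon_c\|\Delta y\|+o(1)\|\Delta\omega\|.$$
The corresponding bound for $V_i^d$ is $\Gamma_{zd}\bar\varepsilon_d\|\Delta x\|+o(1)\|\Delta\omega\|$.

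Choose $\iota$ small, and then $r_0$ small. Then any convex combination of the $V_i^c$ plus any convex combination of the $V_i^d$ is $\rho'$-Lipschitz on $\mathcal B$. Precompose all these maps with the projection onto $\mathcal B$, so that the bound holds everywhere.

Let $m_i=\min\{\pi_{i,c},\pi_{i,d}\}$, so that $\sum_im_i=1-\tau$. Define
$$T_i=\frac{V_i^c+V_i^d}{\rho'},\qquad T_0=\frac1{\tau\rho'}\sum_i\big[(\pi_{i,c}-m_i)V_i^c+(\pi_{i,d}-m_i)V_i^d\big],$$
with $T_0=0$ if $\tau=0$. All these maps are nonexpansive, and
$$\omega_s=\rho'\Big[\sum_im_iT_i(\omega_s)+\tau T_0(\omega_s)\Big].$$

**The method.** The server holds $\omega$ and vectors $P_i$, all initialized at the starting point. Client $i$ solves the contraction $\omega_i=P_i+\lambda T_i(\omega_i)$ locally. It uploads $Q_i=T_i(\omega_i)-\lambda\omega_i$ and its summand of $Q_0=T_0(\omega)$. The server sets
$$\omega^+=\frac{\sum_im_iQ_i+\tau Q_0}{1/\rho'-(1-\tau)\lambda},\qquad P_i^+=(1-\lambda^2)\omega^+-\lambda Q_i.\tag{14}$$
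The state $\omega=\omega_s$, $P_i=\omega_s-\lambda T_i(\omega_s)$ is fixed by this update.

**Convergence.** Let all vectors now denote deviations from that fixed state. Nonexpansiveness gives $\|Q_0\|\le\|\omega\|$ and
$$\|P_i\|^2-\|Q_i\|^2=(1-\lambda^2)\big(\|\omega_i\|^2-\|\Delta T_i\|^2\big)\ge0.$$
Define
$$\mathcal V=\sum_i\frac{m_i\|P_i\|^2}{1-\lambda^2}+\tau\|\omega\|^2,\qquad \mathcal Q=\sum_i\frac{m_i\|Q_i\|^2}{1-\lambda^2}+\tau\|Q_0\|^2\le\mathcal V.$$
Expand $\|P_i^+\|^2$ and use $-\lambda^2\|Q_0\|^2\le\|\omega^+\|^2-2\lambda\langle\omega^+,Q_0\rangle$. By (14) and (13),
$$\begin{aligned}\mathcal V^+-\lambda^2\mathcal Q&\le\big[(1-\tau)(1-\lambda^2)+2\tau\big]\|\omega^+\|^2-2\lambda\Big\langle\omega^+,\sum_im_iQ_i+\tau Q_0\Big\rangle\\&=\big[(1+\tau)+(1-\tau)\lambda^2-2\lambda/\rho'\big]\|\omega^+\|^2=0.\end{aligned}$$
So $\mathcal V^+\le\lambda^2\mathcal V$. By (14), $\|\omega^+\|^2=O(\mathcal Q)$, which proves the rate.

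**Converse.** Take $M=2$, $\alpha=\beta=0$ and $\bar\varepsilon_c=\bar\varepsilon_d=\rho$. Let the UL profile be $(\frac{1+\tau}2,\frac{1-\tau}2)$, and let the LL profile be its reverse. Then $k_-=k_+$, and part 2 of Theorem 3 gives
$$\kappa_\star-k_+=\tau(k_+-1)\sqrt{\kappa_\star}.$$
Substituting $\sqrt{\kappa_\star}=(1+\lambda_\star)/(1-\lambda_\star)$ yields $2\lambda_\star=\rho\,[(1+\tau)+(1-\tau)\lambda_\star^2]$. Hence $\lambda_\star=\lambda(\rho,\tau)$. ∎

## Appendix G. Limitation and Future Work

The algorithms assume known sensitivity bounds, full participation, and accurate local expectations. They save communication by using more local deployments, and we have not analyzed their sample cost. The lower bound concerns high dimension, so faster rates may be possible when the number of rounds is large relative to $n$.

The exact rate for each individual pair of profiles is proved under Assumption 2. For general smooth losses, our result is local, and it is optimal in the worst case over problems with given $\rho$ and $\tau$. A global characterization for such losses remains open.
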